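# A Short Proof of the Limit Theorem for Estimation with Pairwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Mátyás (2024) estimate a regression slope by averaging the slopes through all pairs of observations. Their main result is that, with absolute-difference weights, the estimator is consistent at rate $\sqrt n$ and has an explicit limit law. This note gives a short proof for dependent, heterogeneous data. The key step is one Riemann sum, bounded with the Cauchy–Schwarz inequality. No functional central limit theorem, coupling or theory of U-statistics is used. The variance in the original statement is not always correct, so we give the correct one, together with a necessary and sufficient condition for the original. The limit law for signed weights is also derived.

**Keywords:** Pairwise slopes, Gini regression, mixing, asymptotic normality.

**JEL:** C12, C13, C20

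## 1 Introduction

How much probability theory does it take to find the distribution of an average of pairwise slopes? Consider the model

$$y_i=\beta_0+\beta_1x_i+u_i,\qquad i=1,\dots,n.$$

Write $\Delta x_{ij}=x_i-x_j$, and similarly for other variables. The full-pairwise estimator of Chan and Mátyás (2024), henceforth CM, is

$$\hat\beta_1=\Big(\sum_{j<i}w_{ij}\Big)^{-1}\sum_{j<i}w_{ij}\frac{\Delta y_{ij}}{\Delta x_{ij}}.$$

CM state its limit law for two choices of weight. Below, $W$ and $B$ are independent standard Brownian motions.

- For $w_{ij}=\Delta x_{ij}$ and non-sorted data, their Proposition 1 states
$$\hat\beta_1-\beta_1\overset d\to\frac{W(1)-2\int_0^1W(\lambda)\,d\lambda}{B(1)-2\int_0^1B(\lambda)\,d\lambda}.\tag{1}$$
- For $w_{ij}=|\Delta x_{ij}|$, or equivalently $w_{ij}=\Delta x_{ij}$ and sorted data, their Proposition 3 states
$$\sqrt n(\hat\beta_1-\beta_1)\overset d\to\frac{2\sigma_u}{\mu}\Big(W(1)-2\int_0^1W(\lambda)\,d\lambda\Big),\tag{2}$$
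where $\mu$ is the mean of $|\Delta x_{ij}|$.

We take the second statement as the main theorem, since it gives both consistency and inference, and we treat the first as well. The Brownian functional in both is simply a normal variable:

$$W(1)-2\int_0^1W(\lambda)\,d\lambda=\int_0^1(2\lambda-1)\,dW(\lambda)\sim N(0,1/3).\tag{3}$$

The difficulty in (2) is that each disturbance is multiplied by the rank of its regressor, which depends on the whole sample. CM apply a functional central limit theorem and argue that sorting by $x$ leaves the distribution of the disturbances unchanged. That step holds for i.i.d. disturbances independent of the regressors, but not under their stated assumptions.

The estimator in (2) is the Gini regression coefficient of Olkin and Yitzhaki (1992), which uses the rank instrument of Durbin (1954). For i.i.d. data it can be handled as a ratio of U-statistics by the theorem of Hoeffding (1948). For dependent data, the closest results are those of Yoshihara (1976) and Dehling and Wendler (2010). Their proofs combine a coupling, a covariance inequality for four observations and a count of index configurations. They assume stationarity and, under strong mixing, also a continuity condition on the kernel and a faster mixing rate than the one used here.

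Lemma 1 below replaces these steps with a single partition of the real line. Its ingredients are classical. The linear approximation is Hoeffding's projection, integrating against the empirical distribution follows Chernoff and Savage (1958), and the partition by quantiles is the one in the usual proof of the Glivenko–Cantelli theorem.

## 2 Some Examples

Two examples show what can be proved. In both, the $x_i$ are i.i.d. uniform on $(-1,1)$, and $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are fair random signs, independent of each other and of the regressors.

**Example 1.** Let $u_i=\varepsilon_ix_i$. The observations are bounded and i.i.d., and $\mathbb E(u_i|x_j)=0$ for all $i,j$. Here $\sigma_u^2=1/3$ and $\mu=2/3$, so the limit in (2) has variance $1$. By Proposition 2 below, the true limit has variance $9/5$. Thus (2) is false as stated.

**Example 2.** Let $u_i=\varepsilon x_i$. Each of the sequences $(x_i)$ and $(u_i)$ is i.i.d., and again $\mathbb E(u_i|x_j)=0$. Yet every pairwise slope equals $\beta_1+\varepsilon$, so no choice of weights is consistent. Weak dependence must therefore be required of the two sequences jointly.

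## 3 Some Analytical Results

### 3.1 Notations and Assumptions

Let $\|\cdot\|_r$ be the $L^r$ norm. The letter $C$ denotes constants that do not depend on $n$. Let $\mathcal F_k=\sigma\{(x_i,u_i):i\le k\}$, and define the mixing coefficients

$$\alpha_m=\sup|P(A\cap A')-P(A)P(A')|,\qquad\phi_m=\sup|P(A'|A)-P(A')|.$$

The suprema are over all $k$, all $A\in\mathcal F_k$ with $P(A)>0$, and all $A'\in\sigma\{(x_i,u_i):i\ge k+m\}$. A sequence has *size* $-\lambda$ if it is $O(m^{-\lambda-\delta})$ for some $\delta>0$.

**Assumption 1.** $\mathbb Ex_i=\mu_x$ and $n^{-1}\sum_i(x_i-\mu_x)^2\overset p\to\sigma_x^2<\infty$.

**Assumption 2.** $\mathbb Eu_i=0$ and $n^{-1}\sum_iu_i^2\overset p\to\sigma_u^2<\infty$.

**Assumption 3.** $\mathbb E(u_i|x_j)=0$ for all $i,j$.

**Assumption 4.** For some $2\le r<\infty$:

- (a) $x_i$ and $u_i$ are bounded in $L^r$, and their squares are uniformly integrable;
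- (b) either $\phi_m$ has size $-r/(2r-2)$, or $r>2$ and $\alpha_m$ has size $-r/(r-2)$;
- (c) $n^{-1}\operatorname{Var}(\sum_ix_i)\to\omega_x^2>0$ and $n^{-1}\operatorname{Var}(\sum_iu_i)\to\omega_u^2>0$.

The first three assumptions are those of CM. Their fourth imposes the conditions of the invariance principle in McLeish (1975b, Theorem 3.8) on the doubly indexed differences, and so needs interpreting. We read it as the moment and mixing conditions above, imposed jointly in view of Example 2. Stationarity, identical distributions and independence between regressors and disturbances are not assumed.

### 3.2 Single Sums

We use two standard results about ordinary sums of mixing variables. Both hold under Assumption 4(a)–(b), and neither concerns pairs or ranks.

*Variance bound* (McLeish, 1975a, Lemma 2.1 and Theorem 1.6). Let $g_i\in L^r$ be a function of $(x_i,u_i)$. There are $C,\delta>0$, depending only on $r$ and the mixing coefficients, such that

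$$\|\mathbb E(g_{k+m}|\mathcal F_k)-\mathbb Eg_{k+m}\|_2\le Cm^{-1/2-\delta}\|g_{k+m}\|_r,\tag{4}$$

$$\operatorname{Var}\Big(\sum_{i=1}^ng_i\Big)\le C\sum_{i=1}^n\|g_i\|_r^2.\tag{5}$$

*Central limit theorem* (a special case of de Jong, 1997, Theorem 2). Let $g_{ni}$ be a mean-zero function of $(x_i,u_i)$ with $|g_{ni}|\le C(1+|x_i|+|u_i|)$. Then, along any sequence of sample sizes tending to infinity,

$$\frac1n\operatorname{Var}\Big(\sum_{i=1}^ng_{ni}\Big)\to v\quad\text{implies}\quad\frac1{\sqrt n}\sum_{i=1}^ng_{ni}\overset d\to N(0,v).\tag{6}$$

For $v=0$ this is Chebyshev's inequality.

### 3.3 Full-pairwise

In both cases we cancel $\Delta x_{ij}$ against the weight. With $\operatorname{sgn}(0)=0$, the resulting formulas also define the estimator when there are ties.

#### 3.3.1 Case 1: $w_{ij}=\Delta x_{ij}$

Observation $i$ enters a sum of differences $i-1$ times with a plus sign and $n-i$ times with a minus sign. The coefficients $2i-n-1$ add up to zero, so

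$$\hat\beta_1-\beta_1=\frac{\sum_i(2i-n-1)u_i}{\sum_i(2i-n-1)(x_i-\mu_x)}.\tag{7}$$

**Proposition 1.** *Under Assumptions 1 to 4, with $w_{ij}=\Delta x_{ij}$,*

$$\hat\beta_1-\beta_1\overset d\to(\omega_u/\omega_x)\,\xi,$$

*where $\xi$ is a standard Cauchy variable.*

The proof is in the Appendix. By (3), this is (1) with a scale factor restored. Such a factor is necessary, because doubling the disturbances doubles (7).

#### 3.3.2 Case 2: $w_{ij}=|\Delta x_{ij}|$

Let $\hat F_n$ be the empirical distribution of $x_1,\dots,x_n$, and let $F_n=\mathbb E\hat F_n$. The same symbols denote their distribution functions. Put

$$Z(t)=\sum_i\operatorname{sgn}(x_i-t)\,u_i,\qquad G_n=\frac1{n^2}\sum_{i,j}|\Delta x_{ij}|.$$

The constant in (2) is $\mu=\lim\mathbb EG_n$. Statement (2) presupposes that this limit exists and is positive, and we do the same. Since the sign function is odd,

$$\sum_{j<i}\operatorname{sgn}(\Delta x_{ij})\Delta u_{ij}=\sum_{i,j}\operatorname{sgn}(x_i-x_j)\,u_i=n\int Z\,d\hat F_n.$$

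Dividing by $\sum_{j<i}|\Delta x_{ij}|=n^2G_n/2$ gives

$$\sqrt n(\hat\beta_1-\beta_1)=\frac2{G_n\sqrt n}\int Z\,d\hat F_n.\tag{8}$$

With $F_n$ in place of $\hat F_n$, the integral becomes an ordinary sum:

$$\int Z\,dF_n=\sum_ia_n(x_i)u_i,\qquad a_n(x)=\int\operatorname{sgn}(x-t)\,dF_n(t).\tag{9}$$

The function $a_n$ is non-random and bounded by one. The next lemma justifies the replacement.

**Lemma 1.** *Under Assumptions 3 and 4,*

$$\mathbb E\Big|\int Z\,d(\hat F_n-F_n)\Big|\le Cn^{(r-1)/(2r-1)}=o(\sqrt n).$$

The main theorem follows. Write $s_n^2=n^{-1}\operatorname{Var}\big(\sum_ia_n(x_i)u_i\big)$.

**Proposition 2.** *Under Assumptions 1 to 4, with $w_{ij}=|\Delta x_{ij}|$, the following hold.*

*(i) The estimator is $\sqrt n$-consistent, and*

$$\sqrt n(\hat\beta_1-\beta_1)=\frac2{\mu\sqrt n}\sum_ia_n(x_i)u_i+o_p(1).$$

*(ii) If $s_n^2\to s^2$, then $\sqrt n(\hat\beta_1-\beta_1)\overset d\to N(0,4s^2/\mu^2)$.*

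*(iii) The limit (2) holds if and only if $s_n^2\to\sigma_u^2/3$.*

Both proofs are in the Appendix. Part (iii) establishes the formula of CM in every case in which it is true under these assumptions.

**Remark 1.** Suppose the $x_i$ have continuous distributions. Then $a_n=2F_n-1$, and

$$n^{-1}\sum_i\mathbb Ea_n(x_i)^2=\int(2F_n-1)^2\,dF_n=1/3.$$

Hence (2) holds in each of the following situations.

- $\mathbb E(u_iu_j|x_i,x_j)$ equals $\sigma_u^2$ for $i=j$ and zero otherwise. Then $s_n^2=\sigma_u^2/3$ exactly.
- The $x_i$ are i.i.d. and independent of the disturbances, which may be serially correlated. The $a_n(x_i)$ are then independent with mean zero, so $s_n^2=(3n)^{-1}\sum_i\mathbb Eu_i^2$. This tends to $\sigma_u^2/3$ by Assumption 2 and uniform integrability.

In Example 1, by contrast, $a_n(x_i)=x_i$ and $s_n^2=\mathbb Ex_1^4=1/5$, which gives $4s^2/\mu^2=9/5$.

### 3.4 What about the Other Estimators?

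CM give consistency arguments for three further slope estimators, taking the disturbances to be independent of the regressors. In that setting, one bound covers all three.

Write $\Delta x_i=x_i-x_{i-1}$. The two adjacent estimators have the form $\sum z_i\Delta y_i/\sum z_i\Delta x_i$, with $z_i=\operatorname{sgn}(\Delta x_i)$ or $z_i=\Delta x_i$. By (5), their mean squared error given the regressors is at most

$$\frac{C\sum z_i^2}{(\sum z_i\Delta x_i)^2}\le\frac{Cn}{(\sum|\Delta x_i|)^2}.$$

The full-pairwise estimator under quadratic loss is least squares. Its conditional mean squared error is at most $C/\sum(x_i-\bar x)^2\le4C/\sum\Delta x_i^2$, so it satisfies a bound of the same form. All three are therefore consistent when $n^{-1}\sum|\Delta x_i|$ has a positive probability limit.

Finally, (5) gives $\bar x\overset p\to\mu_x$ and $\bar u\overset p\to0$. The intercept estimator $\bar y-\hat\beta_1\bar x$ is thus consistent whenever $\hat\beta_1$ is.

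## 4 Implications for Testing Endogeneity

The covariance test of CM uses the statistic

$$S=n^{-2}\sum_{j<i}\Delta x_{ij}(\Delta y_{ij}-\hat\beta_1\Delta x_{ij}).$$

**Proposition 3.** *Under Assumptions 1 to 4, $S\overset d\to\sigma_x^2(\omega_u/\omega_x)\xi$ in Case 1, and $S\overset p\to0$ in Case 2.*

The proof is in the Appendix.

**Remark 2.** These limits correct Propositions 2 and 4 of CM. The first of those assigns one fixed law to $S/(\sigma_x\sigma_u)$, whereas the true scale $\sigma_x\omega_u/(\sigma_u\omega_x)$ varies with the serial correlation. The second gives a non-degenerate limit where the true limit is zero. Their derivation treats a sample variance and a sample covariance as having random limits. Their Hausman-type test is not considered here.

## 5 Conclusion

With absolute-difference weights, the error of the pairwise estimator is a normalised integral of a step function against the empirical distribution. One Riemann sum reduces this integral to an ordinary sum, to which the ordinary central limit theorem applies. The limit laws in the two cases are normal and Cauchy, so their quantiles require no simulation of Brownian motion.

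## Mathematical Appendix

**Proof of Proposition 1.** Let $N_n$ and $M_n$ be the numerator and denominator of (7). With $U_k=\sum_{i\le k}u_i$, we have $N_n=\sum_{k=1}^{n-1}(U_n-2U_k)$. For $k\le l\le n$, (4) and (5) give

$$|\mathbb E\,U_k(U_l-U_k)|\le C\sqrt n\sum_{m\le n}m^{-1/2-\delta}=o(n).$$

By Assumption 4(c), it follows that $\mathbb EU_kU_l=\omega_u^2\min(k,l)+o(n)$ uniformly in $k,l\le n$. Therefore

$$n^{-3}\mathbb EN_n^2=n^{-3}\omega_u^2\sum_{k,l=1}^{n-1}(n-2|k-l|)+o(1)\to\omega_u^2/3.$$

Likewise $n^{-3}\mathbb EM_n^2\to\omega_x^2/3$, and $\mathbb EN_nM_n=0$ by Assumption 3. Applying (6) to each linear combination of $N_n/n$ and $M_n/n$ shows that $n^{-3/2}(N_n,M_n)$ converges to two independent centred normal variables with these variances. Their ratio is distributed as $(\omega_u/\omega_x)\xi$. ∎

**Proof of Lemma 1.** Fix an integer $K\ge2$. The quantiles $\inf\{t:F_n(t)\ge k/K\}$, for $1\le k<K$, and the open intervals that remain partition the line into at most $2K$ non-random cells $I$. Each cell is either a single point or an interval with $F_n(I)\le1/K$. Choose $t_I\in I$ and put

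$$D_I=\hat F_n(I)-F_n(I),\qquad A_I=\sum_i|u_i|\,1\{x_i\in I\},$$

except that $A_I=0$ when $I$ is a single point.

As $t$ moves within $I$, only the terms of $Z(t)$ with $x_i\in I$ can change. Hence $|Z(t)-Z(t_I)|\le2A_I$ on $I$, and

$$\begin{aligned}
\Big|\int_IZ\,d(\hat F_n-F_n)\Big|&\le|Z(t_I)D_I|+2A_I\big(\hat F_n(I)+F_n(I)\big)\\
&\le|Z(t_I)D_I|+2A_ID_I+4A_I/K.
\end{aligned}\tag{10}$$

By (5) and the concavity of $p\mapsto p^{2/r}$,

$$\operatorname{Var}Z(t_I)\le Cn,\qquad\operatorname{Var}A_I\le Cn,\qquad\operatorname{Var}D_I\le\frac C{n^2}\sum_iP(x_i\in I)^{2/r}\le\frac CnF_n(I)^{2/r},$$

with $C$ independent of $I$ and $K$.

Assumption 3 gives $\mathbb EZ(t_I)=0$. Also $\mathbb ED_I=0$, so $\mathbb EA_ID_I=\operatorname{Cov}(A_I,D_I)$. By the Cauchy–Schwarz inequality, each of the first two terms in the last line of (10) therefore has expectation at most $CF_n(I)^{1/r}$. Summing over the cells and using Hölder's inequality,

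$$\mathbb E\Big|\int Z\,d(\hat F_n-F_n)\Big|\le C\sum_IF_n(I)^{1/r}+\frac4K\sum_i\mathbb E|u_i|\le C\Big(K^{1-1/r}+\frac nK\Big).$$

Take $K=\lceil n^{r/(2r-1)}\rceil$. ∎

**Proof of Proposition 2.** Counting the pairs that lie on opposite sides of $t$ gives $G_n=2\int\hat F_n(1-\hat F_n)\,dt$. Let $\gamma_n=2\int F_n(1-F_n)\,dt$, which is non-random. Then

$$\mathbb E|G_n-\gamma_n|\le2\int\mathbb E|\hat F_n(t)-F_n(t)|\,dt\le C\int\min(n^{-1/2},t^{-2})\,dt\to0.$$

The bound $n^{-1/2}$ comes from (5), and the bound $t^{-2}$ from $P(|x_i|\ge|t|)\le Ct^{-2}$. Since $\mathbb EG_n\to\mu$, we obtain $G_n\overset p\to\mu$.

The sum in (9) has mean zero, and $s_n$ is bounded by (5). Part (i) now follows from (8), (9) and Lemma 1. Part (ii) follows from (i) and (6).

By (3), the right-hand side of (2) is $N(0,4\sigma_u^2/(3\mu^2))$, so (ii) gives sufficiency in (iii). Conversely, if (2) holds, applying (ii) along subsequences shows that $\sigma_u^2/3$ is the only limit point of the bounded sequence $s_n^2$. ∎

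**Proof of Proposition 3.** For any sequence $v_i$, we have $\sum_{j<i}\Delta x_{ij}\Delta v_{ij}=n\sum_i(x_i-\bar x)v_i$. Thus

$$S=\frac1n\sum_ix_iu_i-\bar x\bar u-(\hat\beta_1-\beta_1)\frac1n\sum_i(x_i-\bar x)^2.$$

The products $x_iu_i$ have mean zero and are uniformly integrable. After truncation at a fixed level, their average has variance $O(1/n)$ by (5). The truncation error is uniformly small in $L^1$ when the level is large. Hence the first term is $o_p(1)$.

The second term is $o_p(1)$ by (5), and the sample variance tends to $\sigma_x^2$ by Assumption 1 and $\bar x\overset p\to\mu_x$. Propositions 1 and 2, with the symmetry of $\xi$, give the two limits. ∎
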